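# LEARNING THE PRIOR IN SPIKE AND SLAB MODEL SELECTION: ARBITRARY DESIGNS AND A SQUARE ROOT THRESHOLD

Claude

*Autonomous unpublished manuscript*

We study variable selection in a Gaussian linear regression with known error variance. Its $K$ coefficients are drawn from a normal spike and slab prior whose inclusion probability and hypervariance are unknown and are given a diffuse hyperprior. Suppose the expected model size $s$ is known to lie between $K^{\kappa}$ and $\bar wK$, where $\kappa>1/2$ and $\bar w<1/2$, and the hypervariance is known up to a polynomial factor. We prove that the expected number of errors of the resulting median model is within $o(s)$ of that of an oracle who knows the prior. The result is uniform over all design matrices, with no condition on sample size, rank, scale, or correlation. Neither constant $1/2$ can be improved. In particular, when $s\to\infty$, $s=o(\sqrt K)$, and the hypervariance is uncertain by a large constant factor, there are designs on which the oracle makes few errors but no procedure does uniformly better, to first order, than selecting nothing. The highest posterior model under such a hyperprior can fail even on an orthogonal design.

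## 1. INTRODUCTION

A spike and slab prior requires two numbers: the probability $w$ that a variable belongs in the model, and the hypervariance $\gamma$ of a nonzero coefficient. Dey, Ishwaran, and Rao (2008) showed how much depends on them. They worked with orthogonal designs and measured performance by total risk, the number of misclassified variables. They found that the highest posterior model underfits and reacts strongly to the prior, and that inclusion probabilities are easier to calibrate in sparse problems than in nonsparse ones. Their simulations also suggested that estimating hypervariances from the data helps, even when the regressors are highly correlated.

Learning the hyperparameters is now standard practice (George and Foster, 2000; Scott and Berger, 2010; Giannone, Lenza, and Primiceri, 2021). We ask whether it actually removes the effect of the prior. Does a statistician who learns $(w,\gamma)$ select variables as well as one who is told their values?

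We consider the model

$$\mathbf Y=\mathbf X\boldsymbol\beta+\boldsymbol\varepsilon,\qquad \boldsymbol\varepsilon\sim\text{Normal}(\mathbf 0,\mathbf I_n),\qquad \beta_k\overset{\text{iid}}{\sim}G_\theta=(1-w)\delta_0+w\,\text{Normal}(0,\gamma),\tag{1}$$

where $\theta=(w,\gamma)$ and $\boldsymbol\varepsilon$ is independent of $\boldsymbol\beta$. The design $\mathbf X$ is any nonrandom $n\times K$ matrix. The true hyperparameter is $\theta_0=(w_0,\gamma_0)$, and $s=Kw_0$ is the expected size of the true model.

### 1.1. Main Results

We use any hyperprior satisfying the condition of Section 3.1. The regret of a procedure is its total risk minus that of the oracle. We prove the following.

1. If the range of $s$ is $K^\kappa\le s\le\bar wK$, with $\kappa>1/2$ and $\bar w<1/2$, then the median model has regret $o(s)$ uniformly over all designs (Theorem 3). This includes designs on which $\theta_0$ cannot be estimated.
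2. The range is essentially the largest possible (Theorem 4). If $\kappa<1/2$ and the range of $\gamma$ is a large enough constant factor, then on some designs every procedure has worst-case regret close to $s$. If $\bar w>1/2$, regret of order $K$ cannot be avoided on all designs.
3. For every $\kappa>0$ and $\bar w<1$, the only obstacle is a rough identification of $\theta_0$. A hyperprior confined to a small relative neighborhood of $\theta_0$ nearly reproduces the oracle's posterior marginals on every design (Theorem 1).
4. When $\gamma$ has a fixed range, the highest posterior model can have regret of order $s$ on an orthogonal design. For $\kappa>1/2$, the posterior mean matches the oracle's on every design, in nonsparse settings as well (Theorem 5).

### 1.2. Earlier Work on Learning the Prior

For orthogonal designs the problem is one of multiple testing, and adaptation to unknown sparsity is well understood (Bogdan, Chakrabarti, Frommlet, and Ghosh, 2011; Castillo and Roquain, 2020; Abraham, Castillo, and Roquain, 2024).

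For other designs, the comparisons with the oracle posterior that we know of restrict $\mathbf X$. Mukherjee, Sen, and Sen (2023) approximate it under mean field conditions with $n\ge K$. Fan, Guan, Shen, and Wu (2023) obtain consistency in normalized Kullback–Leibler divergence for smoothed coefficients, under conditions on the design. Fan, Ko, Loureiro, Lu, and Shen (2025) treat designs with independent entries when the posterior satisfies a log-Sobolev inequality. The closest result is that of Lee and Deb (2026), who compare coordinatewise posteriors in total variation for designs with independent entries and $K=o(n^{2/3})$.

Fan, Shen, Wang, and Wu (2026) estimate the prior itself by the method of moments, and our use of fourth moments is in the same spirit. These regression papers are directed at a fixed prior, so that $s$ is proportional to $K$. Here the design is unrestricted, $s/K$ may vanish polynomially fast, and errors are measured relative to $s$.

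### 1.3. Organization of the Paper

Sections 2 and 3 define the risk and the procedures. Section 4 establishes stability of the posterior marginals, and Section 5 gives a condition under which the data identify the hyperparameters. Section 6 contains the main theorem and its converse. Section 7 discusses what is left open. Proofs are in the Appendix.

## 2. NOTATION

### 2.1. The True Model

Let $\mathbf X_k$ be the $k$th column of $\mathbf X$. The true model is $\alpha=\{k:\beta_k\ne0\}$, with indicators $\alpha_k$ and design submatrix $\mathbf X_\alpha$. We write $\mathbb P_\theta$ and $\mathbb E_\theta$ for probability and expectation under (1), and $f_\theta$ for the density of $\mathbf Y$. The $\text{Normal}(0,\gamma)$ density is $\phi_\gamma$, and $\phi=\phi_1$.

### 2.2. Total Risk

A selection procedure is a possibly randomized subset $\hat\alpha(\mathbf Y)$ of $\{1,\dots,K\}$. We average the total risk of Dey et al. (2008) over (1) and define

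$$\mathcal R(\hat\alpha)=\mathbb E_{\theta_0}|\hat\alpha\,\triangle\,\alpha|,\qquad \operatorname{Reg}(\hat\alpha)=\mathcal R(\hat\alpha)-\inf_{\tilde\alpha}\mathcal R(\tilde\alpha).$$

The infimum is over all procedures, including those that use $\theta_0$. The null model has total risk $s$, so $s$ is the natural scale for regret.

## 3. BAYESIAN HIERARCHY

### 3.1. The Hyperprior

Fix constants $\kappa,\bar w\in(0,1)$ and $A\ge1$, and let $1\le\Gamma\le K^A$. Define

$$\Theta=[K^{\kappa-1},\bar w]\times[1,\Gamma],\qquad \Theta^+=[\tfrac12K^{\kappa-1},\bar w]\times[1,2\Gamma].$$

*We assume throughout that $\theta_0\in\Theta$, and that the hyperprior $\Pi$ is a probability distribution on $\Theta^+$ with Lebesgue density at least $K^{-A}$.*

Uniform and log-uniform hyperpriors qualify for suitable $A$. The lower endpoint for $\gamma$ is only a normalization, because $\mathbf X$ can be rescaled. Thus, when $n$ is polynomial in $K$, one hyperprior can cover both the rescaled and the nonscaled hypervariances of Dey et al. (2008).

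Limits are taken as $K\to\infty$. A statement holds *uniformly* if it is uniform over $n$, $\mathbf X$, $\Gamma$, $\Pi$, and $\theta_0\in\Theta$.

### 3.2. The Median Model and the Highest Posterior Model

For a distribution $\Lambda$ on $\Theta^+$, let $\mathbb P_\Lambda$ be the law of $(\theta,\boldsymbol\beta,\mathbf Y)$ when $\theta\sim\Lambda$, and put $f_\Lambda=\int f_\theta\,\Lambda(d\theta)$. Let $Q_k^\Lambda$ be the posterior law of $\beta_k$, and let $p_k^\Lambda=\mathbb P_\Lambda(\beta_k\ne0\mid\mathbf Y)$. A superscript $\theta$ refers to a point mass at $\theta$.

The median model (Barbieri and Berger, 2004) and the highest posterior model are

$$\hat\alpha_M=\{k:p_k^\Pi\ge\tfrac12\},\qquad \hat\alpha_H\in\arg\max_{\alpha'}\ \mathbb P_\Pi(\alpha=\alpha'\mid\mathbf Y).$$

The infimum in Section 2.2 is attained by the oracle $\hat\alpha_O=\{k:p_k^{\theta_0}\ge\frac12\}$. We measure distance from the oracle posterior by

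$$\mathcal D(\Lambda)=\sum_{k=1}^K\mathbb E_{\theta_0}\|Q_k^\Lambda-Q_k^{\theta_0}\|_{\rm TV},$$

where $\|\mu\|_{\rm TV}=|\mu|(\mathbb R)$. A disagreement between $\hat\alpha_M$ and $\hat\alpha_O$ at $k$ has conditional cost $|2p_k^{\theta_0}-1|\le2|p_k^\Pi-p_k^{\theta_0}|$. Hence

$$\operatorname{Reg}(\hat\alpha_M)\le2\mathcal D(\Pi).\tag{2}$$

## 4. STABILITY OF INCLUSION PROBABILITIES

Suppose first that $\theta_0$ is known roughly. Let $\Pi_r$ be $\Pi$ conditioned on

$$\mathcal N_r=\{\theta\in\Theta^+:|w/w_0-1|\le r,\ |\gamma/\gamma_0-1|\le r\}.$$

THEOREM 1. *Let $\kappa>0$ and $\bar w<1$. For each $\epsilon>0$ and all sufficiently small fixed $r>0$, we have $\mathcal D(\Pi_r)\le\epsilon s$ for large $K$, uniformly.*

This does not follow from continuity of the prior. Two priors whose parameters differ by a fixed percentage are nearly singular as laws on $\mathbb R^K$. Moreover, regression posteriors can undergo abrupt transitions (Reeves, Xu, and Zadik, 2019), and an arbitrary design may be placed exactly at one.

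The proof adds one artificial variable to the response. It replaces $\mathbf Y$ by $\mathbf Y+b\mathbf X_k$, with $k$ and $b$ random. The size of the true model already fluctuates by about $\sqrt s$, so this hardly changes the law of $\mathbf Y$. An entropy identity then forces the ratio $f_{\theta_0}/f_{\Pi_r}$ to be almost invariant under such shifts. Finally, the posterior of $\beta_k$ can be recovered stably from the shifts of the marginal density along $\mathbf X_k$. The first idea is akin to stochastic stability in spin glasses (Aizenman and Contucci, 1998), and the last to the formulas of Robbins (1956).

## 5. IDENTIFYING THE HYPERPARAMETERS

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the nonzero eigenvalues of $\mathbf X'\mathbf X$. Define the effective dimension

$$d(u)=\sum_i\min(1,u\lambda_i),\qquad u>0.$$

THEOREM 2. *Let $\kappa>1/2$ and $\bar w<1$, and fix $\epsilon,r,B>0$. Uniformly subject to $d(w_0\gamma_0)\ge\epsilon s$,*

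$$\mathbb E_{\theta_0}\Pi(\theta\notin\mathcal N_r\mid\mathbf Y)=O(K^{-B})\qquad\text{and}\qquad\mathcal D(\Pi)=o(s).$$

A quadratic statistic identifies $w\gamma$, and a quartic one identifies $w(1-w)\gamma^2$. Informally, in the worst case each has a squared signal-to-noise ratio of order $s^2/K$. This is where $\sqrt K$ enters. The main technical difficulty is that a few columns may dominate the quartic statistic. We remove their influence by projecting out a small number of directions.

## 6. SELECTION WITH A LEARNED PRIOR

### 6.1. The Median Model

When the effective dimension is small, $\theta_0$ may be impossible to estimate. In a sparse problem this does no harm, because both the oracle and the median model then select very few variables. Combining this fact with Theorem 2 gives the main result.

THEOREM 3. *Let $\kappa>1/2$ and $\bar w<1/2$. Under (1) and the assumption of Section 3.1,*

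$$\lim_{K\to\infty}\ \sup_{n,\,\mathbf X}\ \sup_{\theta_0\in\Theta}\ \frac{\mathcal R(\hat\alpha_M)-\mathcal R(\hat\alpha_O)}{s}=0.$$

### 6.2. The Limits of Adaptation

Outside this range no procedure has such a guarantee.

THEOREM 4.

*(i) For every $\epsilon>0$ there is a constant $\Gamma_\epsilon$ with the following property. Suppose $s=Kw_0\to\infty$ and $s=o(\sqrt K)$. There are designs on which, for large $K$, the oracle has total risk at most $\epsilon s$ at both $(w_0,1)$ and $(w_0,\Gamma_\epsilon)$, while every procedure has total risk at least $(1-o(1))s$ at one of these two points.*

*(ii) If $\bar w>1/2$ and $\mathbf X=\mathbf 0$, then for large $K$ every procedure has regret at least $cK$ at some $\theta_0\in\Theta$, where $c>0$ depends only on $\bar w$.*

Part (i) applies within $\Theta$ whenever $\kappa<1/2$ and $\Gamma\ge\Gamma_\epsilon$. Its design consists of about $s$ chains of proportional columns. Changing $\gamma$ has the same effect on the data as moving every active variable one step along its chain. Only active variables at the ends of chains can reveal the change, and their expected number is of order $s^2/K$. Part (ii) is elementary: with uninformative data, the best decision depends on the side of $1/2$ on which $w_0$ lies.

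### 6.3. The Highest Posterior Model and the Posterior Mean

THEOREM 5. *Let $\Gamma$ be fixed.*

*(i) Let $\bar w<1/2$, let $\theta_0$ be fixed, and let $\mathbf X'\mathbf X=(10\Gamma)^{-1}\mathbf I$. Then $\mathbb E_{\theta_0}|\hat\alpha_H|=o(s)$ and $\liminf\operatorname{Reg}(\hat\alpha_H)/s>0$.*

*(ii) Let $\kappa>1/2$ and $\bar w<1$. Uniformly over all designs and all $\theta_0\in\Theta$,*

$$\mathbb E_{\theta_0}\|\mathbb E_\Pi(\boldsymbol\beta\mid\mathbf Y)-\mathbb E_{\theta_0}(\boldsymbol\beta\mid\mathbf Y)\|^2=o(\gamma_0s).$$

For a fixed prior and an orthogonal design, the highest posterior model equals the median model (Barbieri and Berger, 2004). Theorems 3 and 5(i) show that learning the prior can separate them to first order, with the highest posterior model underfitting. The mechanism resembles the bias of classification likelihood (Bryant and Williamson, 1978). Part (ii) supports the suggestion of Dey et al. (2008) that the posterior mean escapes the difficulty of nonsparse settings.

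## 7. DISCUSSION

For sparse models of expected size at least $K^\kappa$, $\kappa>1/2$, a hyperprior removes the first-order cost of not knowing a normal spike and slab prior, whatever the design. The guarantee applies to selection by inclusion probabilities. It does not apply to the posterior mode.

The results assume a normal slab and a known error variance, and risk is averaged over the coefficients. We give no rate for the $o(s)$ terms and do not address computation. The designs in Theorem 4(i) have columns of exponentially different lengths. We do not know whether the threshold is lower for designs with polynomially bounded entries. By Theorem 1, any failure there would have to come from a failure to identify $\theta_0$ roughly.

## APPENDIX: Proofs

A quantity is *negligible* if it is uniformly $O(K^{-B})$ for every $B$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. Positive constants $c,C$ may change from line to line. They depend only on $\kappa,\bar w,A$ and any indicated subscripts. Inequalities are asserted for large $K$, where how large may depend on the fixed numbers $\epsilon,r,M$.

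We write $v=wγ$. Given $\theta$ and $\alpha$, the vector $\mathbf Y$ is centered normal with covariance $\mathbf C_\alpha=\mathbf I+\gamma\mathbf X_\alpha\mathbf X_\alpha'$. Besides Chernoff's bound, we use four standard facts.

**(F1)** (Rosenthal, 1970) For independent centered $\zeta_j$ and $q\ge2$,
$$\mathbb E\Big|\sum\zeta_j\Big|^q\le C_q\Big\{\Big(\sum\mathbb E\zeta_j^2\Big)^{q/2}+\sum\mathbb E|\zeta_j|^q\Big\}.$$

**(F2)** (Janson, 1997, Ch. 5) A polynomial $F$ of degree at most four in a Gaussian vector satisfies $\|F-\mathbb EF\|_q\le(q-1)^2\operatorname{sd}(F)$ for $q\ge2$. Taking $q=\log^2K$ gives $|F-\mathbb EF|\le e(\log K)^4\operatorname{sd}(F)$ w.o.p.

**(F3)** (Talagrand, 1996) Let $\zeta_j$ be independent centered vectors in a finite-dimensional normed space, with $\|\zeta_j\|\le U$. Put $S=\|\sum\zeta_j\|$. Let $\sigma^2$ be the supremum of $\sum\mathbb E\,l(\zeta_j)^2$ over linear functionals $l$ of norm one, so that $\sigma^2\le\mathbb ES^2$. For $x>0$,
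$$\mathbb P\Big\{|S-\mathbb ES|>C\sqrt{(\sigma^2+U\,\mathbb ES)x}+CUx\Big\}\le Ce^{-x}.$$

**(F4)** (Wiener's lemma) If $\psi\in L^1(\mathbb R)$ and $1+\hat\psi$ never vanishes, then $\delta_0+\psi$ is invertible in the convolution algebra $\mathbb C\delta_0\oplus L^1(\mathbb R)$.

The first lemma is a version of the prior mass and testing argument of Schwartz (1965).

LEMMA A.1. *Let $\Lambda$ be $\Pi$ or $\Pi_r$, and let $\mathcal B\subseteq\Theta^+$.*

*(i) $f_{\theta_0}\le K^{A+4}f_\Lambda$ everywhere.*

*(ii) Let $U(\theta,\boldsymbol\beta,\mathbf Y)\ge0$ satisfy $\mathbb E_\Lambda U^2\le K^C$, and suppose $U\le a$ w.o.p. under $\mathbb P_\theta$, uniformly in $\theta\in\mathcal B$. If $\mathbb E_{\theta_0}\Lambda(\mathcal B^c\mid\mathbf Y)$ is negligible, then $\mathbb E_{\theta_0}\mathbb E_\Lambda(U\mid\mathbf Y)\le a+o(1)$.*

*(iii) Suppose an event $\mathcal A$ determined by $\mathbf Y$ has $\mathbb P_{\theta_0}(\mathcal A^c)$ and $\sup_{\theta\notin\mathcal B}\mathbb P_\theta(\mathcal A)$ negligible. Then $\mathbb E_{\theta_0}\Lambda(\mathcal B^c\mid\mathbf Y)$ is negligible.*

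**Proof.** The box $[w_0(1-1/K),w_0]\times[\gamma_0,\gamma_0(1+1/K)]$ has $\Lambda$-probability at least $K^{-A-3}$. On this box,
$$G_\theta\ge(1-1/K)(1+1/K)^{-1/2}G_{\theta_0}$$
as measures. Thus $G_\theta^{\otimes K}\ge G_{\theta_0}^{\otimes K}/7$, which gives (i).

Let $\mathbb P^*$ draw $\mathbf Y$ from $f_{\theta_0}$ and then $(\theta,\boldsymbol\beta)$ from the $\Lambda$-posterior. By (i), $\mathbb P^*\le K^{A+4}\mathbb P_\Lambda$. In (ii), therefore, $\mathbb E^*U^2\le K^C$, and
$$\mathbb P^*(U>a)\le\mathbb P^*(\theta\notin\mathcal B)+K^{A+4}\mathbb P_\Lambda(\theta\in\mathcal B,\,U>a)$$
is negligible. Now apply the Cauchy–Schwarz inequality. For (iii), use
$$\mathbb P^*(\theta\notin\mathcal B)\le\mathbb P_{\theta_0}(\mathcal A^c)+K^{A+4}\mathbb P_\Lambda(\theta\notin\mathcal B,\ \mathcal A).\qquad\blacksquare$$

Except in the proofs of Theorems 4 and 5(i), we now replace $(\mathbf X,\boldsymbol\beta,\gamma)$ by $(\gamma_0^{1/2}\mathbf X,\gamma_0^{-1/2}\boldsymbol\beta,\gamma/\gamma_0)$. This preserves $\mathbf Y$, $\alpha$, and $d(v)$, and it makes $\gamma_0=1$.

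**Proof of Theorem 1.** Fix $M\ge1$ and $r\le1/2$. Write $f=f_{\theta_0}$, $g=f_{\Pi_r}$, $p_k=p_k^{\theta_0}$, and $\tilde p_k=p_k^{\Pi_r}$.

Suppose $\psi(0)=0$ and $|\psi(b)|\le C_Me^{2M|b|}$. For $\theta\in\mathcal N_{1/2}$ we have $\mathbb E_\theta|\psi(\beta_1)|^q\le C_{q,M}w$, so (F1) gives

$$\mathbb E_\theta\Big|\sum_k\psi(\beta_k)-K\mathbb E_\theta\psi(\beta_1)\Big|^q\le C_{q,M}\,s^{q/2},\qquad q\ge2.\tag{A.1}$$

Since $s\ge K^\kappa$, the deviation in (A.1) is at most $s^{3/4}$ w.o.p.

*Step 1: adding a variable.* Let $\nu$ be the density $\phi$ conditioned on $[-M,M]$. Add a draw from $\nu$ to a uniformly chosen coordinate of $\boldsymbol\beta$. The new vector has density $L_\theta=K^{-1}\sum_k\ell_\theta(\beta_k)$ with respect to $G_\theta^{\otimes K}$, where
$$\ell_\theta(b)=\mathbb I\{b\ne0\}\frac{(1-w)\nu(b)+w(\phi_\gamma*\nu)(b)}{w\phi_\gamma(b)}.$$
Computing the density of the new response in two ways gives

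$$\frac1K\sum_k\int f_\theta(y-b\mathbf X_k)\nu(b)\,db=f_\theta(y)\,\mathbb E_\theta(L_\theta\mid\mathbf Y=y).\tag{A.2}$$

For $\gamma\ge1/2$ and $|b'|\le M$, we have $\phi_\gamma(b-b')\le e^{2M|b|}\phi_\gamma(b)$. Hence (A.1) applies to $\psi=w\ell_\theta$. Uniformly over $\theta\in\mathcal N_r$,

$$\mathbb E_\theta(L_\theta-1)^2\le C_M/s,\qquad L_\theta\le1+2s^{-1/4}\ \text{ w.o.p.}\tag{A.3}$$

Define two functions of $(k,b,y)$:
$$m=\frac{\nu(b)}Kf(y-b\mathbf X_k),\qquad \tilde m=\frac{\nu(b)}Kg(y-b\mathbf X_k)\frac{f(y)}{g(y)}.$$
Integrals of these functions include summation over $k$. We have $\int m=1$. By (A.2), (A.3), and Lemma A.1(ii),
$$\int\tilde m=\mathbb E_{\theta_0}\mathbb E_{\Pi_r}(L_\theta\mid\mathbf Y)\le1+o(1).$$

Let $h=\log(f/g)$. Lemma A.1(i) gives $h\le C\log K$, and Markov's inequality gives $\mathbb P_{\theta_0}\{h(\mathbf Y)<-x\}\le e^{-x}$. Thus $\mathbb E_{\theta_0}h(\mathbf Y)^2\le C\log^2K$. Since $\log(m/\tilde m)=h(y-b\mathbf X_k)-h(y)$, a change of variables, (A.2), and (A.3) yield
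$$\int m\log\frac m{\tilde m}=\mathbb E_{\theta_0}\{(1-L_{\theta_0})h(\mathbf Y)\}\le C_Ms^{-1/2}\log K.$$
The inequality $(\sqrt x-\sqrt z)^2\le x\log(x/z)-x+z$ now gives $\int(\sqrt m-\sqrt{\tilde m})^2=o(1)$. By Cauchy–Schwarz,

$$\int|m-\tilde m|=o(1).\tag{A.4}$$

*Step 2: an equation for the posterior.* Let $q_k^\theta(b\mid y)$ be the density of $Q_k^\theta$ away from zero, and let $f_\theta^{(k)}$ be the density of $\mathbf Y-\beta_k\mathbf X_k$. Then
$$f_\theta(1-p_k^\theta)=(1-w)f_\theta^{(k)},\qquad f_\theta(y)q_k^\theta(b\mid y)=w\phi_\gamma(b)f_\theta^{(k)}(y-b\mathbf X_k).$$
Therefore

$$f_\theta(y)q_k^\theta(b\mid y)=\frac w{1-w}\phi_\gamma(b)\,[f_\theta(1-p_k^\theta)](y-b\mathbf X_k).\tag{A.5}$$

Put $t=w_0/(1-w_0)$, so that $Kt\le Cs$. Write $q_k$ and $\tilde q_k$ for the posterior densities under $\theta_0$ and $\Pi_r$. Integrating (A.5) against $\Pi_r$ shows that, for $|b|\le M$,

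$$t\phi(b)\,[g(1-\tilde p_k)](y-b\mathbf X_k)=(1+O_M(r))\,g(y)\tilde q_k(b\mid y).\tag{A.6}$$

Define the error
$$e_k(b,y)=t\phi(b)\,[f(1-\tilde p_k)](y-b\mathbf X_k)-f(y)\tilde q_k(b\mid y).$$
For $|b|\le M$, multiply (A.6) by $f(y)/g(y)$ and use $\phi\le\nu$ to obtain
$$|e_k|\le Kt\,|m-\tilde m|+C_Mr\,f\tilde q_k.$$
For $|b|>M$, use $|e_k|\le t\phi(b)f(y-b\mathbf X_k)+f\tilde q_k$.

Apply (A.1) and Lemma A.1(ii) to the counts $|\alpha|$ and $\#\{k:|\beta_k|>M\}$. This gives
$$\sum_k\iint f\tilde q_k\le2s,\qquad \sum_k\iint_{|b|>M}f\tilde q_k\le Ce^{-M^2/3}s+o(s).$$
Together with (A.4), these bounds show that

$$\sum_k\|e_k\|_1\le\{C_Mr+Ce^{-M^2/3}+o(1)\}s.\tag{A.7}$$

*Step 3: solving the equation.* Let $\Delta_k=f(p_k-\tilde p_k)$. By (A.5) at $\theta_0$,

$$f(y)(q_k-\tilde q_k)(b\mid y)=e_k(b,y)-t\phi(b)\Delta_k(y-b\mathbf X_k).\tag{A.8}$$

Integrating over $b$ gives
$$\Delta_k(y)+t\int\phi(b)\Delta_k(y-b\mathbf X_k)\,db=\int e_k(b,y)\,db.$$
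The left side is the convolution of $\Delta_k$ with $\delta_0+t\phi$ along $\mathbf X_k$. This measure has Fourier transform at least one, so it is invertible by (F4). Inversion is continuous in a Banach algebra. Hence the inverse has bounded total variation norm for $0\le t\le\bar w/(1-\bar w)$.

Convolving with the inverse along $\mathbf X_k$ gives $\|\Delta_k\|_1\le C\|e_k\|_1$, whatever the vector $\mathbf X_k$. By (A.8),
$$\mathcal D(\Pi_r)\le\sum_k\{(1+t)\|\Delta_k\|_1+\|e_k\|_1\}\le C\sum_k\|e_k\|_1.$$
In (A.7), choose $M$ large and then $r$ small. ∎

For the proofs of Theorems 2 and 3, put $\eta=\kappa-1/2>0$. Then

$$s^2/K\ge K^{2\eta},\qquad ws\ge\tfrac12K^{2\eta}\quad\text{for all }\theta\in\Theta^+.\tag{A.9}$$

LEMMA A.2. *If $d(u)\ge\epsilon s$, there is a statistic $\hat v$ such that $|\hat v-v|\le K^{-c}(u+v)$ w.o.p. under $\mathbb P_\theta$, uniformly in $\theta\in\Theta^+$.*

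**Proof.** Let $d=d(u)$, $i_*=\lceil d/2\rceil$, $\mu_*=\min(1,u\lambda_{i_*})$, and $\mu_i=\min(\mu_*,u\lambda_i)$. Let $\mathbf z_i$ be orthonormal eigenvectors of $\mathbf X\mathbf X'$ for the $\lambda_i$. Define
$$\mathbf B=\sum_i\frac{\mu_i^2}{\lambda_i}\mathbf z_i\mathbf z_i',\qquad\mathbf H=\mathbf X'\mathbf B\mathbf X,\qquad\hat v=\frac{\mathbf Y'\mathbf B\mathbf Y-\operatorname{tr}\mathbf B}{\operatorname{tr}\mathbf H}.$$
The nonzero eigenvalues of $\mathbf H$ are the $\mu_i^2$. We have $\mu_i=\mu_*$ for $i\le i_*$ and $\mu_i=\min(1,u\lambda_i)$ for $i\ge i_*$. In particular, $\sum\mu_i\ge d/2$. It follows that
$$\operatorname{tr}\mathbf H\ge\max\Big\{\frac{d\mu_*^2}2,\frac{d^2}{4K}\Big\},\qquad\|\mathbf H\|_{\rm op}\le\mu_*^2,\qquad\|\mathbf B\|_F^2\le u^2\operatorname{tr}\mathbf H.$$

Let $\mathbf H_\alpha$ be the principal submatrix indexed by $\alpha$. The variable $\operatorname{tr}\mathbf H_\alpha/\mu_*^2$ is a sum of independent terms in $[0,1]$, with mean at least $wd/2$. By Chernoff's bound and (A.9),
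$$\operatorname{tr}\mathbf H_\alpha=(1+O(K^{-c}))\,w\operatorname{tr}\mathbf H\quad\text{w.o.p.}$$
On this event, $\mathbb E_\theta(\hat v\mid\alpha)=v(1+O(K^{-c}))$ and $\|\mathbf H_\alpha\|_F^2\le2\mu_*^2w\operatorname{tr}\mathbf H$. Hence
$$\operatorname{sd}(\hat v\mid\alpha)\le\frac{\sqrt2(\|\mathbf B\|_F+\gamma\|\mathbf H_\alpha\|_F)}{\operatorname{tr}\mathbf H}\le C\Big(\frac{u\sqrt K}d+\frac v{\sqrt{wd}}\Big).$$
Apply (A.9) and (F2). ∎

Let $\bar{\mathbf C}=\mathbf I+w_0\mathbf X\mathbf X'$. For an orthogonal projection $\mathbf E$ on $\mathbb R^n$, define
$$\mathbf a_j=\mathbf E\bar{\mathbf C}^{-1/2}\mathbf X_j,\qquad P_{jk}=(\mathbf a_j'\mathbf a_k)^2,\qquad N_j=\sum_kP_{jk}^2,\qquad N=\sum_jN_j.$$
Then $w_0\sum_j\mathbf a_j\mathbf a_j'\preceq\mathbf I$. Also, $N=\|\mathbf P\|_F^2=\|T\|^2$, where $T=\sum_j\mathbf a_j^{\otimes4}$ and tensors carry the Euclidean norm.

LEMMA A.3. *Suppose $d=d(w_0)\ge\epsilon s$, and put $\delta=20(\log K)/d$. There is a projection $\mathbf E$ for which*
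$$w_0^2N\ge K^c,\qquad\max_jN_j\le\delta N,\qquad\|\mathbf P\|_{\rm op}^2\le K^{-c}N.$$

**Proof.** If $\mathbf E$ has corank at most $d/4$, then
$$w_0\sum_j\|\mathbf a_j\|^2=\operatorname{tr}\{\mathbf E(\mathbf I-\bar{\mathbf C}^{-1})\}\ge d/2-d/4.$$
Jensen's inequality therefore gives

$$N\ge\sum_j\|\mathbf a_j\|^8\ge(\epsilon/4)^4K.\tag{A.10}$$

Start with $\mathbf E=\mathbf I$, for which $N\le K^2w_0^{-4}\le K^4$. Whenever removing one direction from the range of $\mathbf E$ lowers $N$ by more than $\delta N$, remove it. After $\lfloor d/4\rfloor$ removals we would have $N\le e^\delta/K$, contradicting (A.10). The process therefore stops earlier. The first assertion follows from (A.9) and (A.10).

Suppose $\mathbf a_j\ne\mathbf 0$. Removing its direction turns $T$ into an orthogonal projection of $T-\mathbf a_j^{\otimes4}$. The new squared norm is at most
$$N-2N_j+\|\mathbf a_j\|^8\le N-N_j.$$
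Since the process has stopped, $N_j\le\delta N$. Likewise, removing a unit direction $\mathbf z$ lowers $N$ by at least $\|T(\mathbf z,\cdot,\cdot,\cdot)\|^2$. Hence

$$\|T(\mathbf z,\cdot,\cdot,\cdot)\|^2\le\delta N\quad\text{for every unit vector }\mathbf z.\tag{A.11}$$

The matrix $\mathbf P$ is the Gram matrix of the $\mathbf a_j\mathbf a_j'$. Thus $\|\mathbf P\|_{\rm op}$ is the supremum of $\sum_j(\mathbf a_j'\mathbf M\mathbf a_j)^2$ over symmetric $\mathbf M$ with $\|\mathbf M\|_F=1$. Split $\mathbf M=\mathbf M_1+\mathbf M_2$, where $\mathbf M_1$ retains the $l$ eigenvalues largest in absolute value. Applying (A.11) to the corresponding eigenvectors gives
$$\sum_j(\mathbf a_j'\mathbf M_1\mathbf a_j)^2=\langle T,\mathbf M_1\otimes\mathbf M_1\rangle\le\sqrt{l\delta N}.$$
Since $\|\mathbf M_2\|_{\rm op}^2\le1/l$,
$$\sum_j(\mathbf a_j'\mathbf M_2\mathbf a_j)^2\le l^{-1}\sum_j\|\mathbf a_j\|^4\le l^{-1}\sqrt{KN}.$$
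Therefore $\|\mathbf P\|_{\rm op}\le2\sqrt N(\sqrt{l\delta}+\sqrt K/l)$. Take $l=\lceil K^{(1+\eta)/2}\rceil$. ∎

**Proof of Theorem 2.** Take $\hat v$ from Lemma A.2 with $u=w_0$, and $\mathbf E$ from Lemma A.3. Let $Z_k=\mathbf a_k'\bar{\mathbf C}^{-1/2}\mathbf Y$ and $\mathbf e=\mathbf P\mathbf 1/\|\mathbf P\mathbf 1\|$. Define
$$W_2=\sum_ke_k(Z_k^2-\|\mathbf a_k\|^2),\qquad W_4=\sum_k(Z_k^4-6\|\mathbf a_k\|^2Z_k^2+3\|\mathbf a_k\|^4).$$
Put $\omega_0=w_0N$. For a small fixed $\rho\in(0,1/4)$, let $\mathcal A$ be the event
$$|\hat v-w_0|\le\rho w_0,\qquad W_2^2\le\rho\omega_0,\qquad|W_4/3-(1-w_0)\omega_0|\le\rho\omega_0.$$

If $|v/w_0-1|>2\rho$, then $\mathbb P_\theta(\mathcal A)$ is negligible by Lemma A.2. Consider any remaining $\theta\in\Theta^+$, and put
$$\xi_j=\alpha_j-w,\qquad\omega=\gamma^2wN,\qquad\tau=(v-w_0)\|\mathbf P\mathbf 1\|.$$
Given $\alpha$, the $Z_k$ are jointly normal and centered, with covariances
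$$V_{kl}=\mathbf a_k'\boldsymbol\Sigma\mathbf a_l+\gamma F_{kl},$$
where
$$\boldsymbol\Sigma=\mathbf I+(v-w_0)\sum_j\mathbf a_j\mathbf a_j',\qquad F_{kl}=\sum_j\xi_j(\mathbf a_k'\mathbf a_j)(\mathbf a_j'\mathbf a_l).$$
Here $\mathbf 0\preceq\boldsymbol\Sigma\preceq2\mathbf I$. The vector with entries $D_k=V_{kk}-\|\mathbf a_k\|^2$ is $\mathbf D=\gamma\mathbf P\boldsymbol\xi+\tau\mathbf e$.

*Step 1: fluctuations due to the model.* Write $\|\cdot\|_4$ for the entrywise $\ell_4$ norm. We claim that w.o.p.

$$\|\mathbf P\boldsymbol\xi\|^2=w(1-w)N+O(K^{-c}wN),\qquad(\mathbf e'\mathbf P\boldsymbol\xi)^2+\|\mathbf F\|_4^2\le K^{-c}wN.\tag{A.12}$$

Each of $\mathbf P\boldsymbol\xi$, $\mathbf e'\mathbf P\boldsymbol\xi$, and $\mathbf F$ is a sum over $j$ of independent centered terms. In each case the $j$th term has squared norm at most
$$N_j\le\delta N\le K^{-c}wN,$$
by (A.9). For the first two sums, the variance in (F3) satisfies $\sigma^2\le w\|\mathbf P\|_{\rm op}^2\le K^{-c}wN$. The same bound holds for $\mathbb E(\mathbf e'\mathbf P\boldsymbol\xi)^2$, while $\mathbb E\|\mathbf P\boldsymbol\xi\|^2=w(1-w)N$. Thus (F3), and the variance bound obtained by integrating it, prove the claims for these two sums.

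For $\mathbf F$, use $\mathbb E(\sum_jc_j\xi_j)^4\le3w^2(\sum_jc_j^2)^2+w\sum_jc_j^4$ in each entry. This gives
$$\mathbb E\|\mathbf F\|_4^4\le3w^2\operatorname{tr}\mathbf P^4+w\sum_jN_j^2\le3w^2\|\mathbf P\|_{\rm op}^2N+w\delta N^2\le K^{-c}(wN)^2.$$
Another application of (F3) completes (A.12).

Next,
$$\sum_{k,l}(\mathbf a_k'\boldsymbol\Sigma\mathbf a_l)^4=\|(\boldsymbol\Sigma^{1/2})^{\otimes4}T\|^2\le16N\le K^{-c}\omega_0^2.$$
Set $\Omega=\omega_0+\omega+\tau^2$. On the event (A.12), we obtain

$$\|\mathbf V\|_4^2\le K^{-c}\Omega,\qquad \mathbf e'\mathbf D=\tau+O(K^{-c}\sqrt\Omega),\qquad\|\mathbf D\|^2=(1-w)\omega+\tau^2+O(K^{-c}\Omega).\tag{A.13}$$

*Step 2: fluctuations given the model.* We have $\mathbb E(W_2\mid\alpha)=\mathbf e'\mathbf D$ and
$$\operatorname{Var}(W_2\mid\alpha)=2\sum_{k,l}e_ke_lV_{kl}^2\le2\|\mathbf V\|_4^2.$$
The $k$th term of $W_4$ has the Hermite expansion
$$(Z_k^4-6V_{kk}Z_k^2+3V_{kk}^2)+6D_k(Z_k^2-V_{kk})+3D_k^2.$$
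Hence $\mathbb E(W_4\mid\alpha)=3\|\mathbf D\|^2$, and
$$\operatorname{Var}(W_4\mid\alpha)=24\|\mathbf V\|_4^4+72\sum_{k,l}D_kD_lV_{kl}^2\le24\|\mathbf V\|_4^4+72\|\mathbf D\|^2\|\mathbf V\|_4^2.$$
By (A.13) and (F2), w.o.p.

$$W_2^2=\tau^2+O(K^{-c}\Omega),\qquad W_4/3=(1-w)\omega+\tau^2+O(K^{-c}\Omega).\tag{A.14}$$

*Step 3: the test.* At $\theta_0$ we have $\tau=0$ and $\omega=\omega_0$, so $\mathcal A$ holds w.o.p.

Conversely, suppose that $\mathcal A$ and (A.14) both hold. Since $1-w\ge1-\bar w$, the equation for $W_4$ forces $\Omega\le C\omega_0$. The equation for $W_2$ then gives $\tau^2\le2\rho\omega_0$. Using $(1-w)\omega=v(\gamma-v)N$, we find
$$|v(\gamma-v)-w_0(1-w_0)|\le4\rho w_0.$$
Together with $|v/w_0-1|\le2\rho$, this implies $\gamma=1+O(\rho)$ and $w/w_0=1+O(\rho)$. For small enough $\rho$, therefore, $\mathbb P_\theta(\mathcal A)$ is negligible uniformly outside $\mathcal N_r$. Lemma A.1(iii) proves the first assertion.

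Finally, the $\Pi$-posterior conditioned on $\mathcal N_r$ is the $\Pi_r$-posterior. Hence
$$\mathcal D(\Pi)\le\mathcal D(\Pi_r)+2K\,\mathbb E_{\theta_0}\Pi(\mathcal N_r^c\mid\mathbf Y).$$
Divide by $s$, let $K\to\infty$ and then $r\to0$, and apply Theorem 1. ∎

The last lemma handles designs of small effective dimension. Define
$$\bar{\boldsymbol\beta}=\mathbb E_\theta(\boldsymbol\beta\mid\alpha,\mathbf Y),\qquad d_\alpha=\operatorname{tr}(\mathbf I-\mathbf C_\alpha^{-1}),\qquad U_*=d_\alpha+\|\bar{\boldsymbol\beta}\|^2/\gamma.$$

LEMMA A.4. *Uniformly in $\theta\in\Theta^+$, we have $\mathbb E_\theta U_*^2\le CK^2$, and $U_*\le C\{d(v)+\log^8K\}$ w.o.p. under $\mathbb P_\theta$.*

**Proof.** On positive semidefinite matrices, the function $\Psi(\mathbf M)=\operatorname{tr}\{\mathbf M(\mathbf I+\mathbf M)^{-1}\}$ is increasing and is bounded by both rank and trace. It is subadditive because $(\mathbf I+\mathbf M_1+\mathbf M_2)^{-1}\preceq(\mathbf I+\mathbf M_i)^{-1}$ for $i=1,2$.

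Write $\mathbf X_k=\mathbf X_k^++\mathbf X_k^-$, where $\mathbf X_k^+$ is the projection on the eigenspaces of $\mathbf X\mathbf X'$ with $v\lambda_i>1$. These have total dimension at most $d(v)$. Since $\mathbf X_k\mathbf X_k'\preceq2\mathbf X_k^+(\mathbf X_k^+)'+2\mathbf X_k^-(\mathbf X_k^-)'$,
$$d_\alpha=\Psi(\gamma\mathbf X_\alpha\mathbf X_\alpha')\le d(v)+\sum_k\alpha_k\min(1,2\gamma\|\mathbf X_k^-\|^2).$$
The sum has mean at most $2d(v)$. Chernoff's bound gives $d_\alpha\le C\{d(v)+\log^2K\}$ w.o.p.

Given $\alpha$, the vector $\bar{\boldsymbol\beta}_\alpha/\sqrt\gamma=\sqrt\gamma\,\mathbf X_\alpha'\mathbf C_\alpha^{-1}\mathbf Y$ is centered normal. Its covariance is $\gamma\mathbf X_\alpha'\mathbf C_\alpha^{-1}\mathbf X_\alpha\preceq\mathbf I$, with trace $d_\alpha\le K$. Its squared norm therefore has mean $d_\alpha$ and variance at most $2d_\alpha$. This gives the moment bound, and (F2) gives the rest. ∎

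**Proof of Theorem 3.** Fix $\epsilon>0$. If $d(w_0)\ge\epsilon s$, the regret is $o(s)$ by (2) and Theorem 2.

Suppose $d(w_0)<\epsilon s$, and let $\mathcal B=\{\theta\in\Theta^+:d(v)\le2\epsilon s\}$. If $\mathcal B\ne\Theta^+$, choose $u$ with $d(u)=2\epsilon s$. Then $u>2w_0$, because $d(2w_0)\le2d(w_0)$. Also, $v>u$ outside $\mathcal B$. By Lemma A.2, the event $\{\hat v\le3u/4\}$ satisfies Lemma A.1(iii). In either case, Lemmas A.1(ii) and A.4 give

$$\mathbb E_{\theta_0}\mathbb E_\Pi(U_*\mid\mathbf Y)+\mathbb E_{\theta_0}U_*\le C\epsilon s+o(s).\tag{A.15}$$

Given $(\theta,\alpha\setminus\{k\},\mathbf Y)$, the odds that $k\in\alpha$ are $wB_k/(1-w)$. Writing $\mathbf C_{-k}=\mathbf C_{\alpha\setminus\{k\}}$ and $o_k=\gamma\mathbf X_k'\mathbf C_{-k}^{-1}\mathbf X_k$, the Bayes factor is
$$B_k=(1+o_k)^{-1/2}\exp\Big\{\frac{\gamma(\mathbf X_k'\mathbf C_{-k}^{-1}\mathbf Y)^2}{2(1+o_k)}\Big\}.$$
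For $k\in\alpha$, the Sherman–Morrison formula gives $\mathbf C_\alpha^{-1}\mathbf X_k=\mathbf C_{-k}^{-1}\mathbf X_k/(1+o_k)$. Consequently,
$$\sum_{k\in\alpha}\frac{o_k}{1+o_k}=d_\alpha,\qquad\log B_k\le\frac{(1+o_k)\bar\beta_k^2}{2\gamma}\quad(k\in\alpha).$$
Separating the cases $o_k>1$ and $o_k\le1$ shows that, for any $c_0>0$,

$$\#\{k\in\alpha:\log B_k>c_0\}\le2d_\alpha+\frac{\|\bar{\boldsymbol\beta}\|^2}{c_0\gamma}.\tag{A.16}$$

Since $\bar w<1/2$, we can choose $c_0>0$ such that
$$w'=\frac{\bar we^{c_0}}{1-\bar w+\bar we^{c_0}}<\frac12.$$
When $\log B_k\le c_0$, the conditional inclusion probability is at most $w'$. Thus
$$p_k^\Pi\le w'+\mathbb P_\Pi(k\in\alpha,\ \log B_k>c_0\mid\mathbf Y).$$
Summing over $k\in\hat\alpha_M$ and using (A.16) gives
$$(\tfrac12-w')|\hat\alpha_M|\le C\,\mathbb E_\Pi(U_*\mid\mathbf Y).$$
The same argument applies to $\hat\alpha_O$, with $\theta_0$ in place of $\Pi$. By (A.15),
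$$\operatorname{Reg}(\hat\alpha_M)\le\mathbb E_{\theta_0}(|\hat\alpha_M|+|\hat\alpha_O|)\le C\epsilon s+o(s).$$
The constant $C$ does not depend on $\epsilon$, which was arbitrary. ∎

**Proof of Theorem 4.** For (i), fix a small $a>0$ and a large $R>1$, and put $\Gamma_\epsilon=R^2$. Let $J=\lfloor a/w_0\rfloor$ and $n=\lfloor K/J\rfloor$. Then
$$J\to\infty,\qquad nJ\sim K,\qquad n\le2s/a,\qquad nw_0\to0.$$
For $i\le n$ and $j\le J$, let column $(i,j)$ be $R^j$ times the $i$th coordinate vector. Let the remaining columns, fewer than $J$ in number, be zero.

*The oracle.* When $\gamma=1$, select $(i,j)$ if $R^{j-1/2}\le|Y_i|<R^{j+1/2}$. When $\gamma=R^2$, multiply both thresholds by $R$. In either case at most one variable is selected in each row. With $Z$ standard normal, the expected errors are bounded as follows.

- Rows with no active variable contribute at most $(2s/a)\,\mathbb P(|Z|\ge\sqrt R)$.
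- Rows with one active variable contribute at most $2s\sup_{1\le\sigma^2\le2}\mathbb P\{|\sigma Z|\notin[R^{-1/2},R^{1/2})\}$.
- A row with $l\ge2$ active variables has at most $l+1\le\frac32l(l-1)$ errors. Such rows contribute at most $\frac32n(Jw_0)^2\le\frac32as$.
- Zero columns contribute at most $a$.

Choosing $a$ small and then $R$ large makes the sum at most $\epsilon s$. The oracle does at least as well as this rule.

*Other procedures.* Let $\zeta_{ij}$, for $i\le n$ and $j\le J+1$, be independent with law $G_{(w_0,1)}$. For $j\le J$, put
$$\beta^{(1)}_{ij}=\zeta_{ij},\qquad\beta^{(2)}_{ij}=R\,\zeta_{i,j+1}.$$
Draw the coefficients of zero columns separately. The two vectors then follow the two priors. Use the same noise and the same auxiliary randomization in both models.

The event $\{\zeta_{i1}=\zeta_{i,J+1}=0\text{ for all }i\}$ has probability at least $1-2nw_0\to1$. On this event both responses equal $\sum_{j=2}^JR^j\zeta_{ij}+\varepsilon_i$, so a procedure makes the same selection in both models. Its two losses then sum to at least the Hamming distance between the two supports.

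The contribution of the positions $2\le j\le J-1$ to this distance is independent of the event. It has mean
$$2n(J-2)w_0(1-w_0)=(2-o(1))s.$$
Hence one of the two risks is at least $(1-o(1))s$.

For (ii), the data are independent of $\alpha$, and their law does not depend on $\theta_0$. A procedure with expected size $l$ has regret $l/2$ at $w_0=1/4$ and regret $(2\bar w-1)(K-l)$ at $w_0=\bar w$. One of these is at least $cK$. ∎

**Proof of Theorem 5.** For (i), by sufficiency we may take $\mathbf X=\sqrt a\,\mathbf I_K$, where $a=1/(10\Gamma)$. Let $\pi(\alpha')$ be the prior probability of a model under $\Pi$. Then $\pi(\alpha')\le2^{-|\alpha'|}$, and
$$\pi(\emptyset)\ge\Pi(w\le K^{\kappa-1})\,e^{-2K^\kappa}=e^{-o(K)}.$$
For $\gamma\le2\Gamma$, we have $\phi_{1+a\gamma}(y)/\phi(y)\le e^{y^2/10}$. The posterior odds of $\alpha'$ against the null model are therefore at most
$$\frac{\pi(\alpha')}{\pi(\emptyset)}\exp\Big(\sum_{k\in\alpha'}Y_k^2/10\Big).$$

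Under $\theta_0$, the $Y_k$ are independent mixtures of centered normals with variances at most $1.1$. Thus $\mathbb E_{\theta_0}e^{Y_k^2/5}\le0.56^{-1/2}<3/2$. Apply Markov's inequality to the squared odds. For every $\epsilon>0$,
$$\mathbb P_{\theta_0}(|\hat\alpha_H|\ge\epsilon K)\le\sum_{|\alpha'|\ge\epsilon K}\frac{\pi(\alpha')^2}{\pi(\emptyset)^2}\Big(\frac32\Big)^{|\alpha'|}\le e^{o(K)}\Big(\frac34\Big)^{\epsilon K}.$$
Hence $\mathbb E_{\theta_0}|\hat\alpha_H|=o(K)=o(s)$, and $\mathcal R(\hat\alpha_H)=(1+o(1))s$. The oracle's risk is
$$K\int\min\{(1-w_0)\phi,\ w_0\phi_{1+a\gamma_0}\}.$$
This is a fixed multiple of $s$ smaller than one, because $\phi_{1+a\gamma_0}/\phi$ is unbounded.

For (ii), normalize $\gamma_0=1$ and fix $\epsilon>0$. Suppose first that $d(w_0)<\epsilon s$. The proof of (A.15) did not use $\bar w<1/2$. Since $\|\bar{\boldsymbol\beta}\|^2\le2\Gamma U_*$, Jensen's inequality bounds the expected squared norms of both posterior means by $C\Gamma\epsilon s+o(s)$.

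Suppose instead that $d(w_0)\ge\epsilon s$, and let $U_M=\sum_k\beta_k^2\,\mathbb I\{|\beta_k|>M\}$. Splitting each coefficient at $|\beta_k|=M$ bounds the quantity in (ii) by
$$6M^2\mathcal D(\Pi)+3\,\mathbb E_{\theta_0}U_M+3\,\mathbb E_{\theta_0}\mathbb E_\Pi(U_M\mid\mathbf Y).$$
The first term is $o(s)$ by Theorem 2. The others are at most $Ce^{-M^2/4}s+o(s)$, by (A.1), Theorem 2, and Lemma A.1(ii) with $\mathcal B=\mathcal N_{1/2}$. Divide by $s$, and let $K\to\infty$, then $M\to\infty$ and $\epsilon\to0$. ∎
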